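# Two-Sided Conformal Guarantees Exist for Any Data Distribution (and What They Cost to Compute)

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that collect their own data break exchangeability. Prinster, Stanton, Liu and Saria (2024) showed that conformal prediction remains valid under any joint density $f$, but their method needs $(n+1)!$ evaluations of $f$, and their guarantee allows the prediction set to be the whole label space. Monte Carlo versions reduce the cost but are likewise only guaranteed to be valid. We prove a two-sided coverage guarantee for any distribution and any budget of $M$ evaluations. With $M=O(n)$, conservativeness is controlled by the likelihood ratios of single swaps, with no mixing assumption. For $T$ observations within relative entropy $\kappa T$ of an exchangeable law, the average weight lost to the test point is at most $(\kappa+o(1))/\min\{\log T,\log\log M\}$. We prove that this rate and its constant are optimal among black-box methods. For stable agents under multistep feedback covariate shift, $O(n)$ evaluations give exact validity and $p$-values within $O(n^{-1/2})$ of the oracle's.

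## 1. Introduction

In active learning and black-box optimization, a model's past predictions determine which data it sees next. Conformal prediction (CP; Vovk et al., 2005) can quantify uncertainty even here. Prinster et al. (2024, Theorem 4.1), building on Tibshirani et al. (2019), proved that weighting each ordering of the data by its likelihood gives valid coverage under any joint density.

That theorem leaves two problems open. The weights take factorial time to compute. The test point may also receive so much weight that the prediction interval is infinite, as sometimes happens in the experiments of Prinster et al. These problems have to be studied together, since returning the whole label space is both valid and free. We ask how informative a valid method can be at a given cost.

- Our main result (Theorem 4.1) keeps the generality and exact validity of Prinster et al.'s theorem and adds upper bounds on conservativeness at every computational budget. One bound holds at each time. The other holds on average over time and allows arbitrary feedback. To our knowledge, the second is new even with unlimited computation.
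- For stable agents (Theorem 4.4), a linear budget recovers the rates familiar from IID data, even when every calibration point influences every later query.
- We prove a matching lower bound for the time-averaged guarantee (Theorem 5.1). Its order persists when the agent's likelihood ratios are bounded by a constant.

## 2. Background

Let $Z_i=(X_i,Y_i)$ take values in a standard Borel space $\mathcal Z$. Put $N=n+1$ and $Z=Z_{1:N}$, where $Z_N$ is the test point. For a permutation $\sigma$, write $z_\sigma=(z_{\sigma(1)},\dots,z_{\sigma(N)})$, so that $(z_\sigma)_\tau=z_{\sigma\tau}$.

### 2.1 Conformal Prediction for Any Distribution

Suppose $Z$ has density $f$ with respect to some permutation-invariant measure. Every law has such a density, for example with respect to its own symmetrization. The measure need not be known, so $f$ is needed only up to a symmetric factor. A *score* is any measurable $S:\mathcal Z^N\to\mathbb R$, read as the nonconformity of the last entry.

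Given $z$ and a probability measure $\eta$ on permutations, define

$$
\hat p(z)=\eta\{\sigma:S(z_\sigma)\ge S(z)\},\qquad \hat w_i(z)=\eta\{\sigma:\sigma(N)=i\},
$$

$$
\widehat{\mathcal C}_\alpha(x)=\{y:\hat p(Z_{1:n},(x,y))>\alpha\}. \tag{1}
$$

We set $\hat p=0$ where $f=0$. The *smoothed* $p$-value $\tilde p\le\hat p$ multiplies the mass of the ties $S(z_\sigma)=S(z)$ by an independent $U\sim\mathrm{Unif}[0,1]$.

Prinster et al. take $\eta$ to be

$$
\mu_z(\sigma)=\frac{f(z_\sigma)}{\sum_\tau f(z_\tau)}. \tag{2}
$$

For scores symmetric in the first $n$ entries, they prove that (1) has coverage at least $1-\alpha$. In their quantile formulation, $\hat w_N$ is the mass placed at $+\infty$. If $\hat w_N>\alpha$, a candidate label is accepted whatever its score. We therefore measure conservativeness by the **expected test weight**

$$
\Delta=\mathbb E\,\hat w_N(Z).
$$

Under exchangeability, (2) gives $\Delta=1/(n+1)$. In general, $\mathbb P\{\hat w_N>\alpha\}\le\Delta/\alpha$.

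### 2.2 Multistep Feedback Covariate Shift

In multistep feedback covariate shift (MFCS), an agent draws $X_t$ from a known density $\pi_t(\cdot\mid Z_{1:t-1})$ relative to a probability measure $P_X$. The law $P_{Y\mid X}$ is fixed and unknown. With $P_0=P_X\times P_{Y\mid X}$, the density relative to $P_0^{N}$ is

$$
f(z)=\prod_{t=1}^N\pi_t(x_t\mid z_{1:t-1}). \tag{3}
$$

An IID initialization corresponds to $\pi_t\equiv1$ in the first rounds.

## 3. Related Work

**Conformal Prediction Beyond Exchangeability** Tibshirani et al. (2019) and Fannjiang et al. (2022) gave tractable methods for a single shift. Barber and Tibshirani (2025) unified these with the theorem of Prinster et al., allowing nonsymmetric scores and auxiliary randomness. Upper bounds on coverage are known under exchangeability (Lei et al., 2018) and for fixed weights (Barber et al., 2023), where both sides of the guarantee incur total variation errors. Sharper results exist for one-step covariate shift (Li, 2026; Pournaderi, 2026). Online methods (Gibbs and Candès, 2021) control long-run error rates rather than coverage at each time.

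**Computing Permutation Weights** The weights have been approximated by truncation (Prinster et al., 2024), mixtures (Prinster et al., 2026) and Sinkhorn scaling (Guo et al., 2026). The exact finite-sample guarantee does not carry over to these approximations. Guo et al. also bound the largest permutation weight, under an assumption on the range of the weights themselves.

The closest work is Nair and Janson (2023). They obtain exact validity for adaptively collected data at any budget, through weighted Monte Carlo (see also Harrison, 2012) or the Markov chain tests of Besag and Clifford (1989). They assess efficiency by simulation. Our algorithm is a Besag–Clifford serial test with a particular proposal, and **its validity is not new**. Such tests are also known to be consistent for a fixed irreducible chain as the run length grows (Howes, 2023). Our contributions are the finite-budget efficiency guarantees and the lower bound.

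## 4. Theory and Method Contributions

### 4.1 The Role of Mixing in Conformal Prediction

**Informal Statement of the Key Insight** A Markov chain on orderings does not have to approximate (2) to be useful. It only has to move many different points through the test position. That is a local property, which can hold even when the chain is reducible.

**The Method** Fix a budget $M\ge2$, and let $m$ be the largest integer with $m!\le\sqrt M$. Let $\tau_i$ swap $i$ and $N$, with $\tau_N$ the identity. One step from $\sigma$ is as follows.

1. With probability $1/2$, let $\tau=\tau_i$ for a uniform $i\le n$. Otherwise, let $\tau$ be a uniform permutation of the last $m\wedge N$ positions.
2. Move to $\sigma\tau$ with probability $1\wedge\big(f(z_{\sigma\tau})/f(z_\sigma)\big)$. Otherwise, stay at $\sigma$.

Draw $J$ uniformly from $\{1,\dots,M\}$ and let $\sigma_J$ be the identity. Run two independent chains from it, producing $\sigma_{J+1},\dots,\sigma_M$ and $\sigma_{J-1},\dots,\sigma_1$. Then use

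$$
\eta=\frac1M\sum_{k=1}^M\delta_{\sigma_k}
$$

in (1). This takes at most $M$ evaluations of $f$ and of $S$ per candidate label. We write $M=\infty$ for the method (2) of Prinster et al.

### 4.2 A Two-Sided Guarantee for Any Distribution

**Main Formal Result** Write $z^i=z_{\tau_i}$ and $\rho_i(z)=f(z^i)/f(z)$.

**Theorem 4.1.** *The following hold for any joint distribution, any score and any budget $M\in\{2,3,\dots,\infty\}$.*

*(a) For all $\alpha\in(0,1)$, the excess coverage*

$$
e(\alpha)=\mathbb P\{Y_N\in\widehat{\mathcal C}_\alpha(X_N)\}-(1-\alpha)
$$

*is nonnegative. If, almost surely, orderings with different last indices have different scores, then*

$$
\int_0^1e(\alpha)\,d\alpha\le\frac\Delta2\qquad\text{and}\qquad e(\alpha)\le\sqrt\Delta .
$$

*(b) For every $\Lambda\ge1$,*

$$
\Delta\le\Big(1+\sqrt{8n\Lambda/M}\Big)^2\;\mathbb E\left[\frac1{\sum_{i=1}^N\min\{\rho_i(Z),\Lambda\}}\right].
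$$

*(c) Let $Z_{1:T}\sim P$, where $\mathrm{KL}(P\Vert Q)\le\kappa T$ for some exchangeable $Q$. Let $\Delta_t$ be the expected test weight when the method is applied to $Z_{1:t}$, with $\Delta_1=1$. Then*

$$
\frac1T\sum_{t=1}^T\Delta_t\le\frac{\kappa+o(1)}{\mathcal L},\qquad\mathcal L=\min\{\log T,\ \log\log M\}.
$$

*Here $o(1)\to0$ as $\mathcal L\to\infty$ with $\kappa$ fixed, uniformly in $P$.*

**Proof Sketch** The full proof is in Appendix A.

1. $\Delta$ is the probability that two randomly chosen states of the run end in the same point. We bound it through the chain's Dirichlet form.
2. The swaps of an ordering all end in different points. Spreading its mass over these swaps gives (b).
3. The product of successive test weights is a probability distribution on orderings. Relative entropy limits how much mass it can give to the true ordering, which yields (c).

**Remark 4.2.** Take $M=8n$ and $\Lambda=1$. Then $\Delta\le4\,\mathbb E[1/D]$, where $D=\sum_i(1\wedge\rho_i)$ is an effective sample size with

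$$
\mathbb ED=1+\sum_{i\le n}\big(1-d_{\mathrm{TV}}(Z,Z^i)\big).
$$

The swap distances that cost coverage in Barber et al. (2023) here only reduce the effective sample size. If $f$ is symmetric in its first $n$ entries, as in one-step feedback covariate shift, the exact test weight is $1/\sum_i\rho_i$. In that case (b) is an equality for $M=\infty$ and $\Lambda\to\infty$.

**Remark 4.3.** Part (c) needs no symmetry or stability of the agent, and the method does not use $Q$, $\kappa$ or $T$. Under MFCS with $\pi_t\le B$, one can take $\kappa=\log B$ for any learning algorithm. For long enough sequences, any target average test weight is thus reached with a budget that does not grow with the sample size.

### 4.3 How to Recover IID Rates under MFCS

Stable agents admit much faster rates, at every time. Our benchmark is the oracle $p$-value, which uses the unknown $P_{Y\mid X}$:

$$
p^*(z)=G\big(S(z)\mid z_{1:n}\big),\qquad G(v\mid h)=\int\mathbf 1\{S(h,z')\ge v\}\,\pi_N(x'\mid h)\,dP_0(z').
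$$

Call a function *$\beta$-stable* if replacing one entry of its history changes its value by at most $\beta$. The history of $S$ is its first $n$ entries.

**Theorem 4.4.** *Assume (3) and $M\ge n$. Suppose that, for $n/2<t\le N$, each $\pi_t$ is $\beta$-stable and takes values in $[1/B,B]$. Then coverage is at least $1-\alpha$, and*

$$
\Delta\le C_B\,(n^{-1}+\beta^2),
$$

*where $C_B$ depends only on $B$. Suppose also that $\pi_N$ and $S$ are symmetric in the history, that $S$ is $\beta$-stable, and that every $G(\cdot\mid h)$ is $B$-Lipschitz. Then*

$$
\mathbb E\,|\hat p(Z)-p^*(Z)|\le C_B\sqrt{n^{-1}+\beta}.
$$

The proof is in Appendix B. The last expectation is the probability, averaged over $\alpha$, that $\widehat{\mathcal C}_\alpha$ and the oracle set disagree about the true label.

For example, let $\pi_t\propto\exp(u_t)$, where the utility $u_t$ is bounded and $O(1/t)$-stable. Ridge regression with bounded data and a fixed penalty on the averaged loss gives such a utility (Bousquet and Elisseeff, 2002). The policy assumptions then hold with $\beta=O(1/n)$, for which the two rates are $O(1/n)$ and $O(n^{-1/2})$.

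## 5. Optimality Results

Consider agents on finite covariate spaces $\mathcal X$ whose policies, written as mass functions, ignore the real-valued labels. Put $f_t=\prod_{s\le t}\pi_s$.

A *budget-$M$ method* receives $Z_{1:t-1}$, $X_t$, a candidate $y$ and a random seed. It adaptively queries at most $M$ sequences in $\mathcal X^t$, learns all $t$ factors of $f_t$ at each, and returns $p_t(y)\in[0,1]$. The queries need not be reorderings of the data.

The method is *valid* if $\mathbb P\{p_t(Y_t)\le\alpha\}\le\alpha$ for all $\alpha$, all agents, and all laws having density $f_t$ with respect to a permutation-invariant measure. This is the validity that both (2) and our method have. Define

$$
F_t=\limsup_{y\to\infty,\ y\in\mathbb N}p_t(y).
$$

The prediction set is unbounded at every level $\alpha<F_t$.

Our smoothed $p$-value, with score $|y|$ and the same seed for all $y$, has $F_t=U\hat w_t$. Theorem 4.1(c) therefore gives $T^{-1}\sum_t\mathbb EF_t\le(\kappa/2+o(1))/\mathcal L$. No valid method does better.

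**Theorem 5.1.** *Fix $\kappa>0$. For every valid budget-$M$ method and horizon $T$ with $\mathcal L$ large, there is an agent whose data satisfy $\mathrm{KL}(P\Vert Q)\le\kappa T$ for an IID law $Q$, and for which*

$$
\frac1T\sum_{t=1}^T\mathbb EF_t\ge\frac{\kappa/2-o(1)}{\mathcal L}.
$$

*There is also an agent with $\pi_t\le6\pi_0$, for a fixed mass function $\pi_0$, for which this average is at least $(1/160-o(1))/\mathcal L$.*

The proof is in Appendix C. In particular, matching the $O(1/\log T)$ rate of the factorial method for all agents requires $\exp(T^{\Omega(1)})$ evaluations, even when likelihood ratios are clipped.

## 6. Discussion

Exact validity is available at any budget, and the budget determines how informative the sets can be. A linear budget suffices for stable agents. For arbitrary agents, the best possible guarantee improves only doubly logarithmically in the budget.

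Several limitations remain. Like the method of Prinster et al., ours needs $f$ up to a symmetric factor and may need a separate computation for each candidate label. It is also randomized. A small test weight does not by itself make sets narrow, and our comparison with the oracle requires stability. Finally, Theorem 5.1 does not cover methods that inspect the agent's code or restrict the unknown symmetric factor.

## Appendix A. Proof of Theorem 4.1

### A.1 Stationary Representation and Part (a)

Let $\mathcal G$ be a group of permutations and let $h\ge0$. Changing variables $z\mapsto z_{\sigma^{-1}}$ in each term of the numerator gives

$$
\mathbb E\,h(Z)=\mathbb E\,\frac{\sum_{\sigma\in\mathcal G}f(Z_\sigma)h(Z_\sigma)}{\sum_{\sigma\in\mathcal G}f(Z_\sigma)}. \tag{4}
$$

So $Z$ has the law of $Z'_{\sigma^*}$, where $Z'$ is a copy of $Z$ and $\sigma^*\sim\mu_{Z'}$.

Given $Z'=z$, the proposal is symmetric, so the transition kernel $K$ is reversible for $\mu=\mu_z$. Hence $(\sigma^*\sigma_k)_{k\le M}$ is a stationary chain, whatever the value of $J$. After relabeling, the experiment is equivalent to the following:

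1. Draw $Z'$.
2. Let $\eta$ be the empirical measure of $M$ consecutive states of a stationary chain, or let $\eta=\mu$ if $M=\infty$.
3. Draw the observed ordering $\sigma^*$ from $\eta$.

We use this representation from now on.

Given $(Z',\eta)$, the smoothed value $\tilde p$ is a randomized probability integral transform, so it is uniform. Since $\hat p\ge\tilde p$, we get $e\ge0$. This is the argument of Besag and Clifford.

Under the condition on ties, the tied mass is at most $\hat w_N$. Thus $\int_0^1e=\mathbb E(\hat p-\tilde p)\le\Delta/2$. Also, $e(\alpha)\le\alpha$, and $e(\alpha')\ge e(\alpha)-(\alpha-\alpha')$ for $\alpha'\le\alpha$. Hence $\int_0^1 e\ge e(\alpha)^2/2$, which proves (a).

Write $\eta g=\sum_\sigma\eta(\sigma)g(\sigma)$, and let $g_0(\sigma)\in\mathbb R^N$ be the standard basis vector with index $\sigma(N)$. The representation gives

$$
\Delta=\mathbb E\,|\eta g_0|^2. \tag{5}
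$$

For finite $M$, Jensen's inequality gives $|\mu g|^2\le\mathbb E[\,|\eta g|^2\mid Z']$. All bounds on $\mathbb E|\eta g|^2$ therefore extend to $M=\infty$ by letting $M\to\infty$.

### A.2 Averages Without Mixing

Fix $Z'=z$. For functions from the support of $\mu$ to a Hilbert space with norm $|\cdot|$, let $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ denote the inner product and norm in $L^2(\mu)$. The Dirichlet form is

$$
\mathcal E(\varphi)=\langle\varphi,(I-K)\varphi\rangle=\tfrac12\sum_{\sigma,\sigma'}\mu(\sigma)K(\sigma,\sigma')\,|\varphi(\sigma)-\varphi(\sigma')|^2.
$$

The next lemma is a form of the variance bound of Kipnis and Varadhan (1986).

**Lemma A.1.** *Let $a,b\ge0$. If $\langle g,\varphi\rangle\le a\Vert\varphi\Vert+b\sqrt{\mathcal E(\varphi)}$ for all $\varphi$, then*

$$
\mathbb E[\,|\eta g|^2\mid Z'=z]^{1/2}\le a+b\sqrt{2/M}.
$$

*Proof.* The conditional second moment is $v=\langle g,\Phi(K)g\rangle$, where $\Phi(x)=M^{-2}\sum_{k,l=1}^Mx^{|k-l|}$. On $[-1,1]$ we have $0\le\Phi\le1$, because $(x^{|k-l|})$ is a correlation matrix. Moreover,

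$$
M^2(1-x)\Phi(x)=M(1+x)-2\sum_{k=1}^Mx^k\le2M,
$$

using $\sum_{k=1}^Mx^k\ge x$ when $x<0$. For $\varphi=\Phi(K)g$, the spectral theorem gives $\Vert\varphi\Vert^2\le v$ and $\mathcal E(\varphi)\le2v/M$. So $v\le a\sqrt v+b\sqrt{2v/M}$. ∎

### A.3 Swaps and Part (b)

Let $\lambda_1,\dots,\lambda_N\ge0$ be functions of the data that sum to one, with $\lambda_i=0$ wherever $\rho_i=0$. Abbreviate $\rho_i(\sigma)=\rho_i(z_\sigma)$, and likewise for $\lambda_i$. Terms with $\rho_i=0$ are omitted below. Define

$$
\tilde g(\sigma)=\sum_i\rho_i(\sigma)\,\lambda_i(\sigma\tau_i)\,g(\sigma\tau_i).
$$

**Lemma A.2.** *If $|g|\le1$, then*

$$
\big(\mathbb E|\eta g|^2\big)^{1/2}\le\big(\mathbb E\Vert\tilde g\Vert^2\big)^{1/2}+\Big(\frac{8n}M\,\mathbb E\sum_i\frac{\lambda_i(Z)^2}{1\wedge\rho_i(Z)}\Big)^{1/2}.
$$

*Proof.* Substituting $\sigma\mapsto\sigma\tau_i$ in $\langle\tilde g,\varphi\rangle$ gives

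$$
\langle g-\tilde g,\varphi\rangle=\sum_\sigma\sum_{i\le n}\mu(\sigma)\lambda_i(\sigma)\;g(\sigma)\cdot\big(\varphi(\sigma)-\varphi(\sigma\tau_i)\big).
$$

Each swap is proposed with probability at least $1/(2n)$, so

$$
\sum_\sigma\sum_{i\le n}\mu(\sigma)\big(1\wedge\rho_i(\sigma)\big)\,|\varphi(\sigma)-\varphi(\sigma\tau_i)|^2\le4n\,\mathcal E(\varphi).
$$

By Cauchy–Schwarz, Lemma A.1 applies with $a=\Vert\tilde g\Vert$ and $b^2=4n\sum_{\sigma,i}\mu\lambda_i^2/(1\wedge\rho_i)$. Average over $Z'$ using Minkowski's inequality and (4). ∎

The vectors $g_0(\sigma\tau_i)$, $i\le N$, are orthonormal. The same substitution therefore gives

$$
\mathbb E\Vert\tilde g_0\Vert^2=\mathbb E\sum_i\frac{\lambda_i(Z)^2}{\rho_i(Z)}. \tag{6}
$$

Choose $\lambda_i=(\rho_i\wedge\Lambda)/D$, where $D=\sum_i(\rho_i\wedge\Lambda)$. Then $\sum_i\lambda_i^2/\rho_i\le1/D$ and $\sum_i\lambda_i^2/(1\wedge\rho_i)\le\Lambda/D$. Part (b) follows from (5), (6) and Lemma A.2.

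### A.4 Relative Entropy and Part (c)

Split $\{1,\dots,T\}$ into consecutive blocks of length $\ell=m\wedge T$, the last possibly shorter. Let $j=j(t)$ be the position of $t$ in its block, and let $\mathcal G_t$ be the group permuting positions $t-j+1,\dots,t$.

Let $f_t$ be the density used at time $t$. Draw $\tau\in\mathcal G_t$ with probability proportional to $f_t(z_\tau)$, or uniformly if these all vanish. Let $q_t(z)$ be the law of $\tau(t)$, and let $\omega_t(z)$ be its mass at $t$. Then

$$
\omega_t(z_\tau)=q_t(z)\{\tau(t)\}\qquad\text{for }\tau\in\mathcal G_t. \tag{7}
$$

*Step 1: Reduce to blocks.* Work at time $N=t\ge2$. Group the orderings into classes $C$ that agree outside the last $m\wedge t$ positions, and let a bar denote $\mu$-expectation within a class. Since $\mu(\sigma)\mu(\sigma')/\mu(C)\le\mu(\sigma)\wedge\mu(\sigma')$ for $\sigma,\sigma'\in C$,

$$
\Vert\varphi-\bar\varphi\Vert^2=\frac12\sum_C\sum_{\sigma,\sigma'\in C}\frac{\mu(\sigma)\mu(\sigma')}{\mu(C)}|\varphi(\sigma)-\varphi(\sigma')|^2\le2\,m!\,\mathcal E(\varphi).
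$$

Now $\langle g_0,\varphi\rangle=\langle\bar g_0,\varphi\rangle+\langle g_0,\varphi-\bar\varphi\rangle$. So Lemma A.1 applies with $a=\Vert\bar g_0\Vert\le1$ and $b^2=2\sqrt M$. The cosets $\sigma\mathcal G_t$ refine the classes, so Jensen's inequality gives $\mathbb E\Vert\bar g_0\Vert^2\le\mathbb E|q_t|^2$. Hence

$$
\Delta_t\le\mathbb E|q_t|^2+8M^{-1/4}. \tag{8}
$$

*Step 2: Bound the total information.* Let $I_t=\mathbb E\,\mathrm{KL}(q_t\Vert\mathrm{Unif}_j)\ge0$. By (4) and (7), $I_t=\mathbb E\log(j\omega_t)$.

We claim that the product of $j(s)\omega_s$ over the times $s\le t$ in the block of $t$ has average one over $\mathcal G_t$. Fix $\tau(t)=i$. The last factor is then $j\,q_t\{i\}$, and the product of the others averages to one by induction. Averaging over $i$ proves the claim.

Let $\Psi=\prod_{t\le T}j(t)\omega_t$. Permuting a block leaves the factors of earlier blocks unchanged. As $Q$ is exchangeable, we can average out the blocks from last to first, obtaining $\mathbb E_Q\Psi=1$. The variational inequality for relative entropy gives

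$$
\sum_tI_t=\mathbb E_P\log\Psi\le\mathrm{KL}(P\Vert Q)+\log\mathbb E_Q\Psi\le\kappa T. \tag{9}
$$

*Step 3: Convert information to weight.* Let $h(x)=x\log x-x+1$. The ratio

$$
\frac{h(x)}{(x-1)^2}=\int_0^1\frac{1-s}{1+s(x-1)}\,ds
$$

is decreasing. Comparing with $x=j$ gives $h(x)\ge(x-1)^2(\log j-1)/j$ on $[0,j]$. Since $\mathrm{KL}(q\Vert\mathrm{Unif}_j)=j^{-1}\sum_ih(jq\{i\})$, for $j\ge3$ we obtain

$$
\mathbb E|q_t|^2\le\frac1j+\frac{I_t}{\log j-1}. \tag{10}
$$

From $(m+1)^{m+1}>\sqrt M$ we get $\log\ell\ge(1-o(1))\mathcal L$. Put $j_0=\ell/\mathcal L^2$. At most $2T/\mathcal L^2$ times have $j(t)\le j_0$, and for these we use $\Delta_t\le1$. Applying (8)–(10) to the other times,

$$
\frac1T\sum_t\Delta_t\le\frac2{\mathcal L^2}+\frac1{j_0}+\frac{\kappa}{\log j_0-1}+8M^{-1/4}\le\frac{\kappa+o(1)}{\mathcal L}.\qquad∎
$$

## Appendix B. Proof of Theorem 4.4

Coverage follows from Theorem 4.1(a). We may assume $0<\beta\le1$. Constants $C$ depend only on $B$.

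Choose $k\le\lceil n/2\rceil$ with $k\beta^2\le2$. Let $\mathcal I=\{n-k+1,\dots,n\}$ and $\lambda_i=\mathbf 1\{i\in\mathcal I\}/k$. Let $\mathbb E'$ denote expectation when $Z_{1:n}$ has its true law and $Z_N\sim P_0$ is independent of it. The true law has density $\pi_N\in[1/B,B]$ relative to this one.

*Step 1: Control the swap ratios.* For $i\in\mathcal I$,

$$
\rho_i=\frac{\pi_i(x_N\mid z_{1:i-1})\,\pi_N(x_i\mid z^i_{1:n})}{\pi_i(x_i\mid z_{1:i-1})\,\pi_N(x_N\mid z_{1:n})}\,R_i,\qquad R_i=\prod_{t=i+1}^n\frac{\pi_t(x_t\mid z^i_{1:t-1})}{\pi_t(x_t\mid z_{1:t-1})}.
$$

Write the $t$-th factor of $R_i$ as $\pi'/\pi$. Under $\mathbb E'$, given $Z_N$ and $Z_{1:t-1}$, it has mean one. Its square has mean $1+\int(\pi'-\pi)^2/\pi\,dP_X$, and its reciprocal has mean $1+\int(\pi'-\pi)^2/\pi'\,dP_X$. Both are at most $1+B\beta^2$. Therefore

$$
\mathbb E'(R_i-1)^2\le Ck\beta^2,\qquad\mathbb E\rho_i^{-1}\le B^5e^{2B},\qquad\mathbb E\sum_i\frac{\lambda_i^2}{1\wedge\rho_i}\le\frac Ck. \tag{11}
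$$

Lemma A.2 and (6) give $\Delta\le C/k$. Taking $k=\lceil n/2\rceil\wedge\lceil\beta^{-2}\rceil$ proves the first bound.

*Step 2: Show that oracle $p$-values are nearly uniform along the run.* Now take $k=\lceil n/2\rceil\wedge\lceil1/\beta\rceil$. If histories $h,h'$ differ in one entry, then

$$
G(v\mid h')\le G(v-\beta\mid h)+\beta\le G(v\mid h)+(B+1)\beta.
$$

Thus $G$ and $p^*$ are $C\beta$-stable. Define $g(z)\in L^2[0,1]$ by $g(z)(a)=\mathbf 1\{p^*(z)\le a\}-a$, and write $g(\sigma)=g(z_\sigma)$. Given any history, $p^*$ is uniform. Hence

$$
\int f(z^i)\,g(z^i)\,dP_0(z_i)=0. \tag{12}
$$

Set

$$
\xi_i=\frac{\pi_i(x_N\mid z_{1:i-1})\,\pi_N(x_i\mid z^i_{1:n})}{\pi_i(x_i\mid z_{1:i-1})}\,g(z^i),\qquad A=\frac1k\sum_{i\in\mathcal I}\xi_iR_i,\qquad A_0=\frac1k\sum_{i\in\mathcal I}\xi_i.
$$

Then $\tilde g=A/\pi_N(x_N\mid z_{1:n})$, so $\mathbb E\Vert\tilde g\Vert^2\le B\,\mathbb E'|A|^2$. Since $|\xi_i|\le B^3$, (11) gives $\mathbb E'|A-A_0|^2\le Ck\beta^2$. Also,

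$$
\mathbb E'[\xi_iR_i\cdot A_0]=\int f(z^i)\,g(z^i)\cdot A_0(z)\,dP_0^N(z).
$$

By (12), this integral vanishes if $z_i$ is replaced by a fixed point inside $A_0$. That replacement changes $A_0$ by at most $C(1/k+\beta)$ in $L^1[0,1]$. Indeed, $\xi_i$ changes by at most $2B^3$. For $j\ne i$, the policy factors in $\xi_j$ and the value $p^*(z^j)$ each change by at most $C\beta$.

Since $|g(z)(a)|\le1$ and $f(z^i)$ integrates to one, it follows that $\mathbb E'[A\cdot A_0]\le C(1/k+\beta)$. Now use $|A|^2\le2A\cdot A_0+|A-A_0|^2$, Lemma A.2 and (11):

$$
\mathbb E|\eta g|^2\le C(1/k+\beta+k\beta^2)\le C(1/n+\beta). \tag{13}
$$

*Step 3: Compare the $p$-values.* Condition on $Z'=z$ and $\eta$, and put $u=G(S(z_{\sigma^*})\mid z_{1:n})$. Up to order, the histories of $z$ and $z_{\sigma^*}$ differ in at most one entry. So $|u-p^*(z_{\sigma^*})|\le C\beta$.

The variable $u$ is almost surely a nondecreasing function of the uniform variable $\tilde p$. Monotone couplings attain the Wasserstein distance $W_1$, so, conditionally,

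$$
\mathbb E|\tilde p-u|=W_1(\mathrm{Unif},\mathrm{law}(u))\le\int_0^1\big|\eta\{p^*\le a\}-a\big|\,da+C\beta\le|\eta g|+C\beta.
$$

On a class of tied scores of mass $\theta$, $u$ is constant and $\tilde p$ is uniform on $[\hat p-\theta,\hat p]$. There $\hat p-\tilde p$ has mean $\theta/2$, while $|\tilde p-u|$ has mean at least $\theta/4$. Hence $\mathbb E|\hat p-p^*|\le3|\eta g|+C\beta$ conditionally. Taking expectations and applying (13) completes the proof. ∎

## Appendix C. Proof of Theorem 5.1

The agents below periodically seal their history, so that a method with budget $M$ cannot find another plausible ordering of it. Within the unsealed part, they make occasional test points identifiable.

### C.1 Sealing the History

Let $k=\lceil2\log_2M\rceil$ and $W=\min\{T,k\lceil\mathcal L\rceil\}$, so that $\log W=(1+o(1))\mathcal L$. Starting with a window, alternate *windows* of $W$ steps and *seals* of $k$ steps until time $T$. At most $T/\mathcal L$ steps lie in seals, and there are none if $W=T$.

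All labels are zero. A covariate consists of a type fixed by this schedule, a payload, and an independent identifier $u$ uniform on $\{1,\dots,T^3\}$. The identifiers are distinct with probability at least $1-1/T$.

In a seal occupying times $s+1,\dots,s+k$, the payload is the bit $H(X_{1:s},u)$, where $H$ is a uniformly random binary function. Each value of $H$ defines an agent. For $t$ in the following window, call $X_{1:s}$ the *prefix*. In the first window the prefix is empty.

**Lemma C.1.** *Let $t$ lie in a window. Suppose that a decoder, given only the prefix and the bag of $X_{1:t}$, returns $X_t$ with probability at least $1-\varepsilon$. Then, averaging also over $H$,*

$$
\mathbb EF_t\ge\tfrac12-\varepsilon-\tfrac1T-\tfrac1M.
$$

*Proof.* Fix a candidate $y$ and suppose the identifiers are distinct. Call $x'\in\mathcal X^s$ a *rival* if it differs from the prefix and extends to a positive-probability sequence of $s+k$ distinct elements of the bag. In the first window there are no rivals.

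Any such extension must fill its last seal with the $k$ seal points of the bag that $x'$ omits. So $x'$ is a rival only if $H(x',\cdot)$ matches $k$ specified bits at distinct identifiers. Given the data, the functions $H(x',\cdot)$ for $x'\neq X_{1:s}$ are independent and uniform. The answer to a query involves at most one of them, namely the one indexed by its own first $s$ entries. Each newly queried $x'$ is therefore a rival with conditional probability at most $2^{-k}$. In total, some query begins with a rival with probability at most $M2^{-k}\le1/M$.

Now condition on $H$, the prefix and the bag. Modify the agent only at step $t$: after a history beginning with a rival, it outputs a fixed point outside the bag. On orderings of the bag, its density $f'_t$ equals $f_t$ times the indicator of the true prefix. It is thus proportional to the conditional law of $X_{1:t}$.

Give the decoded point the label $y$, and all other points the label zero. The resulting law has density $f'_t$ with respect to a multiple of counting measure on the orderings of the labeled bag. This measure is permutation-invariant. (Restriction to a single bag is also the device behind universality results for CP; see Tibshirani et al., 2026, and Li, 2026.)

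By validity, the method's $p$-value at the true label in this modified problem has mean at least $1/2$. If the decoder is correct and no rival is queried, that run coincides with the original run at candidate $y$. Hence $\mathbb Ep_t(y)\ge1/2-\varepsilon-1/T-1/M$ for every $y$. The reverse Fatou lemma gives the claim. ∎

In both constructions below, every $r$-th step of a window has type *probe*, where $r$ is of order $\mathcal L$. Since $r=o(W)$, there are $(1-o(1))T/r$ probes. We give decoders with $\varepsilon=o(1)$ uniformly over probe times. Summing Lemma C.1 over these times, and fixing an $H$ that does at least as well as the average, then yields an agent with

$$
\frac1T\sum_t\mathbb EF_t\ge\frac{1-o(1)}{2r}. \tag{14}
$$

### C.2 The Sharp Constant

Fix $\delta>0$ and let $r=\lceil(1+\delta)\mathcal L/\kappa\rceil$. A probe's payload is its position in its window. The other window steps are *fillers*, with no payload. After the prefix is removed from the bag, the current probe is the only one with its payload, so $\varepsilon=0$.

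Let $Q$ be IID, with uniform identifiers and zero labels. Give fillers mass $1-2/\mathcal L$, each seal bit mass $1/(2\mathcal L)$, and each probe payload mass $1/(W\mathcal L)$. For every $H$,

$$
\frac{\mathrm{KL}(P\Vert Q)}T\le-\log\Big(1-\frac2{\mathcal L}\Big)+\frac{\log(2\mathcal L)}{\mathcal L}+\frac{\log(W\mathcal L)}r=\frac\kappa{1+\delta}+o(1).
$$

This is at most $\kappa$ for large $\mathcal L$. Letting $\delta\to0$ slowly in (14) proves the first claim.

### C.3 Bounded Likelihood Ratios

Let $d=\lceil16\log W\rceil$ and $r=5d+1$. A probe's payload is a uniform vector in $\mathbb F_2^d$. The other window steps are *writes*, whose payload is a uniform address $a\in\{1,\dots,d\}$ together with a bit $b$.

The *checksum* of a collection of points is the sum in $\mathbb F_2^d$ of its probe vectors and, for each write, the vector with $b$ in coordinate $a$ and zeros elsewhere. It does not depend on order. A write chooses $b$ so that coordinate $a$ of the running checksum becomes zero.

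Let $\pi_0$ be uniform on the three types and, given the type, on payloads and identifiers. Each step fixes the type and at most one bit, so $\pi_t\le6\pi_0$.

Let $c$ be the checksum just before a probe. It vanishes at every address used in the preceding $5d$ writes. So its Hamming weight exceeds $d/4$ with probability at most $2^d(3/4)^{5d}\le2^{-d}$.

The decoder returns a probe of the current window whose removal from the bag leaves a checksum of weight at most $d/4$, or an arbitrary point if there is none. Removing the current probe, with vector $v$, leaves $c$. Removing an earlier probe, with vector $v'$, leaves $c+v+v'$, which is uniform. By Hoeffding's inequality, this has weight at most $d/4$ with probability at most $e^{-d/8}\le W^{-2}$.

Thus $\varepsilon\le2^{-d}+1/W=o(1)$. Since $r=(80+o(1))\mathcal L$, (14) proves the second claim. ∎
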